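# When Stationarity Forces Linearity: Analytic Operator Models of Finite-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** An *observable operator model* (OOM) generates a finite-valued stationary process by linear operators. We consider nonlinear models, whose state moves on a $d$-dimensional manifold under analytic maps and emits symbols with positive analytic probabilities. The maps are assumed to be locally invertible (*regularity*), and the reachable states to be bounded and contracted to a point by the repetition of some word (*stability*). We also assume *recurrence*: either that point is the initial state, or the manifold is connected and the states reachable from the point do not lie locally in an analytic hypersurface. We prove that if such a model generates a stationary process from its initial state, then the process has an OOM. In the second case dimension $2^d$ suffices, and this bound is sharp. The result applies to contracting recurrent networks and to exact filters with finite-valued observations. Examples show that stationarity, analyticity, regularity, stability, recurrence and finiteness of the alphabet are each needed.

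**Zusammenfassung:** Wir untersuchen nichtlineare Modelle endlichwertiger Prozesse, deren Zustand sich unter analytischen Abbildungen auf einer $d$-dimensionalen Mannigfaltigkeit bewegt und deren Ausgabewahrscheinlichkeiten positiv und analytisch sind. Ist ein solches Modell regulär, stabil und rekurrent, und erzeugt es von seinem Anfangszustand aus einen stationären Prozess, so besitzt dieser Prozess ein *observable operator model*. Ist die Mannigfaltigkeit zusammenhängend und liegen die wiederkehrenden Zustände lokal in keiner analytischen Hyperfläche, so genügt die Dimension $2^d$. Diese Schranke ist scharf.

## 1 Introduction

This article gives conditions under which a nonlinear generator of a stationary process is necessarily equivalent to a linear one.

Jaeger [11] associated with a finite-valued stationary process its *conditioned continuation representation* (CCR), the vector space spanned by the distributions of the future given finite pasts. The process has an OOM exactly when this space is finite-dimensional [11, 12]. He regarded the CCR as his main contribution, and suggested that it might lead beyond the linear case by way of nonlinear system theory. The natural first step is to let the conditioned continuations lie on a finite-dimensional *manifold*, whose linear span may be infinite-dimensional. Nonlinear predictive state representations [19], nonlinear weighted automata [17] and echo state networks [13] all use curved state dynamics. Do such models describe any new stationary processes?

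Filtering theory asks a closely related question: which processes admit an exact filter with finitely many parameters? For real-valued observations the Kalman filter is an example with infinite linear span. Necessary conditions and nonexistence theorems are given in [21, 5, 16, 9, 3], and sufficient conditions in [20]. The necessary conditions rest on varying the observations continuously, which is impossible with a finite alphabet. The closed-form filters known for dynamic probit models [4] and Wright–Fisher signals [18] need more and more parameters as time passes. I know of no earlier general obstruction for finite alphabets.

The first theme of this article is such an obstruction. *A regular, stable and recurrent analytic model, which generates a finite-valued stationary process from its initial state, is equivalent to an OOM.* Section 2 gives the precise statement and two applications. The proof occupies sections 3 and 4.

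The second theme is what nonlinearity can still achieve. If the long-run states fill a connected $d$-dimensional state manifold, in a sense defined below, then the equivalent OOM needs at most $2^d$ dimensions, and sometimes exactly that many (section 5). Section 6 shows how infinite-dimensional processes arise when assumptions are removed.

Two ideas in the proof come from elsewhere. The passage from a dense orbit of local symmetries to infinitesimal symmetries follows Singer [22] and Gromov [8]. The use of a mean value identity with finitely many nodes follows Flatto [6] and Friedman and Littman [7], who treated such identities under translations and dilations of Euclidean space. Here no translations are given in advance. They have to be constructed, and they need not commute.

A small example conveys the mechanism. Let $\Sigma=\{+1,-1\}$, and let the state be a number $x\in(-1,1)$, initially $0$. The symbol $a$ is emitted with probability $(2+ax)/4$, and the state then moves to

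$$g_a(x)=\frac{2x+a}{4+2ax}. \tag{1}$$

If an observation is missed, the correct new state is $g_\diamond(x)=x/2$. This is the filter of a two-state hidden Markov model.

Let $\varphi(x)$ be the probability of some fixed word from state $x$. Start at $0$, observe one symbol, miss the next $n$, and then ask for the word. By stationarity,

$$\varphi(0)=\tfrac12\,\varphi(2^{-n}/4)+\tfrac12\,\varphi(-2^{-n}/4).$$

Letting $n$ grow gives $\varphi''(0)=0$, and in fact every $\varphi$ is affine. The general proof develops two observations suggested by this calculation:

1. Stationarity is a mean value identity with finitely many nodes and positive weights. Contraction reproduces it at arbitrarily small scales.
2. Invertible updates transport a constraint which holds at one state to all states reachable from it.

## 2 From OOMs to analytic operator models

Throughout, $\Sigma$ is a finite alphabet and $\varepsilon$ is the empty word. "Analytic" means real-analytic.

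**Definition 1** *An* analytic operator model *(AOM) of dimension $d$ is a quadruple $\mathcal N=(M,(f_a)_{a\in\Sigma},(p_a)_{a\in\Sigma},w_0)$. Here $M$ is a $d$-dimensional analytic manifold, $w_0\in M$, the maps $f_a:M\to M$ are analytic, and the $p_a$ are positive analytic functions on $M$ with sum 1.*

In state $x$ the model emits $a$ with probability $p_a(x)$ and moves to $f_a(x)$. For a function $\varphi$ put $T_a\varphi=p_a\cdot(\varphi\circ f_a)$. For a word $u=a_1\ldots a_n$ put

$$f_u=f_{a_n}\circ\cdots\circ f_{a_1},\qquad T_u=T_{a_1}\cdots T_{a_n},\qquad p_u=T_u1 .$$

Then $T_u\varphi=p_u\cdot(\varphi\circ f_u)$. The model generates the process $(X_t)$ with $P[u]=p_u(w_0)$. This process is stationary if $\sum_aP[au]=P[u]$ for all $u$. As with OOMs, we ask for stationarity from the single initial state $w_0$.

The conditioned continuation after $u$ is $v\mapsto p_v(f_uw_0)$. The dimension of the span of these vectors is denoted by $\dim(X_t)$. It is the rank of the matrix $(P[uv])$. For a stationary process it is, when finite, the least dimension of an OOM [11, 12].

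An OOM accounts for a missed observation by applying the sum of its operators. A nonlinear model may or may not have a corresponding map.

**Definition 2** *Let $f_\diamond:M\to M$ be analytic. Put $p_\diamond=1$ and $\Gamma=\Sigma\cup\{\diamond\}$, and extend the above notation to $\Gamma^*$. We call $f_\diamond$ a* gap map *if*

$$p_v(f_\diamond x)=\sum_{a\in\Sigma}p_{av}(x) \tag{2}$$

*for all $v\in\Sigma^*$ and all $x=f_uw_0$ with $u\in\Gamma^*$. For a model without a gap map, put $\Gamma=\Sigma$. In either case, $K$ denotes the closure of $\{f_uw_0\mid u\in\Gamma^*\}$.*

**Definition 3** *An AOM, with or without a gap map, is*

1. regular, *if every $f_\gamma$, $\gamma\in\Gamma$, has an invertible derivative at every point of $K$;*
2. stable, *if $K$ is compact and there are a nonempty word $c\in\Gamma^*$ and a fixed point $z$ of $f_c$ such that $f_c^n\to z$ uniformly on $K$, and all eigenvalues of $df_c(z)$ have modulus less than 1.*

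*For a stable AOM fix such $c$ and $z$, and put $R=\{f_uz\mid u\in\Gamma^*\}\subseteq K$. The model is*

3. full, *if $M$ is connected and no nonzero analytic germ at $z$ vanishes at all points of $R$ near $z$;*
4. recurrent, *if $z=w_0$ or the model is full.*

The typical instance of $z=w_0$ has $c=\diamond$: after many missed observations, an observer returns to the initial state of knowledge. Fullness needs no gap map. It says that no dimension of $M$ serves only to record the initial transient.

The following is the main result.

**Proposition 1** *Let $\mathcal N$ be a regular, stable, recurrent AOM of dimension $d$ which generates a stationary process $(X_t)$.*

1. *$\dim(X_t)$ is finite. Thus $(X_t)$ is generated by an OOM.*
2. *If $\mathcal N$ is full, then $\dim(X_t)\le 2^d$. For every $d$ this bound is attained with two symbols.*

Before proving it, we draw two consequences.

**Proposition 2** *Let $M=\mathbb R^d$ and $f_a(x)=\tanh(Wx+b_a)$, where $W$ is invertible and has Euclidean operator norm less than 1. Let the $p_a$ be positive and analytic with sum 1, for instance a softmax. Suppose that no nonzero analytic function on $\mathbb R^d$ vanishes on the attractor of the maps $f_a$. If the network generates a stationary process from some initial state, then this process has an OOM of dimension at most $2^d$.*

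**Proof.** The model is regular, and stable with any letter as $c$. The attractor is the closure of $R$. Suppose that a nonzero germ $\varphi$ at $z$ vanishes on $R$ near $z$. Since $f_c^n(\mathbb R^d)$ shrinks to $z$, for large $n$ the function $\varphi\circ f_c^n$ is analytic on $\mathbb R^d$, is nonzero, and vanishes on $R$. This is excluded, so the model is full. □

The condition on the attractor holds, for example, if its Hausdorff dimension exceeds $d-1$.

Next, let $(S_t)$ be a stationary Markov chain on an arbitrary measurable space, with kernel $Q$ and marginal law $\pi_0$. Given the chain, let the $X_t$ be independent, with $X_t=a$ having probability $o_a(S_t)>0$. The filter acts on probability measures by

$$p_a(\pi)=\pi(o_a),\qquad f_a(\pi)=\frac{(o_a\pi)Q}{\pi(o_a)},\qquad f_\diamond(\pi)=\pi Q. \tag{3}$$

**Proposition 3** *Suppose that $Q$ is injective on the Banach space of finite signed measures, and that $\pi Q^n\to\pi_0$ in total variation for every probability measure $\pi$. Let $M$ be a finite-dimensional embedded analytic submanifold of this space which consists of probability measures, contains $\pi_0$, and is invariant under the maps $f_a,f_\diamond$ in (3). If the measures reachable from $\pi_0$ stay in a compact subset of $M$, then $(X_t)$ has an OOM.*

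**Proof.** The formulas (3) define an AOM on $M$ with a gap map. A tangent vector $v$ of $M$ has total mass 0. If $df_a(\pi)v=0$, then $(o_av)Q$ is a multiple of $(o_a\pi)Q$. Hence $v$ is a multiple of $\pi$, and $v=0$. The derivative of $f_\diamond$ is injective too, so the model is regular.

Since $vQ^n\to0$ whenever $v$ has mass 0, the eigenvalues of $df_\diamond(\pi_0)$ have modulus less than 1. Pointwise convergence to such a fixed point is uniform on compact sets. Thus the model is stable with $c=\diamond$ and $z=w_0=\pi_0$. □

Consider the dynamic probit model. Here $(S_t)$ is a centered Gaussian first-order autoregression with coefficient $0<|\alpha|<1$, and $X_t$ is the sign of $S_t$ plus independent centered Gaussian noise. The assumptions on $Q$ hold. For $n\ge1$, the covariance at lag $n$ is $\frac2\pi\arcsin(\kappa\alpha^n)$ for some $0<\kappa<1$. Its generating function has a pole at every $\alpha^{-(2j+1)}$, $j\geq 0$, whereas an OOM would give a rational function. So this model has no family $M$ as in proposition 3, of any finite dimension.

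Until the end of section 5, $\mathcal N$ satisfies the assumptions of proposition 1. Let $E$ be the complex span of the functions $p_v$, $v\in\Sigma^*$, and put $L=\sum_{a\in\Sigma}T_a$. A *pattern* is the finite set of all words in $\Gamma^*$ with a given length and given positions of $\diamond$.

**Proposition 4**

1. *The space $E|_K$ is invariant under all $T_u$, $u\in\Gamma^*$. If there is a gap map, then $T_\diamond=L$ on $E|_K$.*
2. *$\dim(X_t)=\dim E|_K$.*
3. *For every pattern $\Pi$ and every $\varphi\in E|_K$,*

$$\sum_{u\in\Pi}p_u(w_0)\,\varphi(f_uw_0)=\varphi(w_0). \tag{4}$$

**Proof.** 1. We have $T_ap_v=p_{av}$, and (2) extends to $K$ by continuity.

2. A function $\varphi\in E$ vanishes at $f_uw_0$ iff $(T_u\varphi)(w_0)=0$. By part 1, if this holds for all $u\in\Sigma^*$, it holds for all $u\in\Gamma^*$. So the columns of $(P[uv])$ satisfy the same linear relations as the functions $p_v|_K$.

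3. If the words of $\Pi$ have length $n$, the left side is $(L^n\varphi)(w_0)$. Stationarity says that $(L\varphi)(w_0)=\varphi(w_0)$ for all $\varphi\in E$. □

Parts 1 and 2 use only definitions 1 and 2, so we may also apply them to the examples in section 6.

## 3 Hidden symmetries of the conditioned continuations

In this section we study $E$ near $z$. Stationarity is not yet used. First we discard the directions which $R$ does not explore. We regard a chart at $z$ as a subset of $\mathbb C^d$, and write $(Z,x)$ for the germ of a set $Z$ at $x$.

**Proposition 5** *There are a complex neighborhood $B$ of $z$ and a closed complex submanifold $Z\subseteq B$, invariant under complex conjugation, with these properties:*

1. *$R\cap B\subseteq Z$, and a holomorphic germ on $(Z,z)$ which vanishes on $R$ near $z$ is zero.*
2. *If $u\in\Gamma^*$ and $f_uz\in B$, then $f_u$ maps $(Z,z)$ biholomorphically onto $(Z,f_uz)$.*

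**Proof.** Let $I$ be the ideal of holomorphic germs at $z$ which vanish on $R$ near $z$. It is finitely generated and invariant under conjugation. Choose real generators, and a ball $B$ on which they are defined and vanish at all points of $R$. Let $Z$ be their common zero set, and let $k$ be its dimension at $z$. Shrink $B$ so that $Z$ has dimension at most $k$ everywhere.

Let $x=f_uz\in B$. Since $f_u(R)\subseteq R$, composing a generator with $f_u$ gives an element of $I$. Therefore

$$f_u(Z,z)\subseteq(Z,x). \tag{5}$$

By regularity, $f_u$ is locally biholomorphic at $z$.

The singular points of $Z$ form a nowhere dense analytic subset. Hence some germ at $z$ vanishes on them but not on $(Z,z)$. This germ is not in $I$, so some $x=f_uz\in B$ is a smooth point of $Z$. For this $x$, (5) places a $k$-dimensional analytic germ inside a manifold germ of dimension at most $k$. The two must coincide. Thus $Z$ is smooth at $z$.

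Shrink $B$ so that $Z$ is a $k$-dimensional manifold. Then part 2 follows from (5), and part 1 from the definition of $I$. □

We keep the notation $k=\dim Z$. If $\mathcal N$ is full, then $k=d$.

Next we normalize the operator $T_c$. The product

$$h(x)=\prod_{n\ge0}\frac{p_c(f_c^nx)}{p_c(z)}$$

converges uniformly on $K$ and on a complex neighborhood of $z$, because $f_c^nx\to z$ at an exponential rate. It is positive on $K$ and holomorphic near $z$, with $h(z)=1$. For every function $\psi$,

$$T_c(h\psi)=p_c(z)\,h\cdot(\psi\circ f_c). \tag{6}$$

Let $f$ be the restriction of $f_c$ to $(Z,z)$. Its derivative has eigenvalues $\lambda_1,\ldots,\lambda_k$ with $0<|\lambda_i|<1$. The Poincaré–Dulac theorem [1] provides holomorphic coordinates $\zeta_1,\ldots,\zeta_k$, centered at $z$, in which $f$ is a polynomial map whose linear part is in Jordan form and whose $i$-th component contains only monomials $\zeta^\alpha$ with $\lambda^\alpha=\lambda_i$.

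Give $\zeta_i$ the *degree* $\omega_i=-\log|\lambda_i|>0$. Below any bound there are only finitely many monomials. Write $\psi_\omega$ for the part of degree $\omega$ of a power series $\psi$. The operator $f^*\psi=\psi\circ f$ preserves the polynomials of degree $\omega$, and all its eigenvalues on them have modulus $e^{-\omega}$.

The real points of $Z$ form a $k$-dimensional analytic manifold. In it choose a connected open neighborhood $U$ of $z$ on which $h$ is positive and the coordinates and normal form are valid. There is $n_0$ such that

$$f_c^n(K)\subseteq U\qquad(n\ge n_0). \tag{7}$$

If $\mathcal N$ is full, this holds because $U$ is open in $M$. If $z=w_0$, it holds because $K$ is the closure of $R$, so that $K\cap B\subseteq Z$.

**Definition 4** *Let $F=\{(\varphi/h)|_U\mid\varphi\in E\}$. We identify its elements with their Taylor series in $\zeta$, and put $F_\omega=\{\psi_\omega\mid\psi\in F\}$. With $\mathfrak a$ the maximal ideal of $\mathbb C[[\zeta]]$, put $\hat F=\bigcap_\ell(F+\mathfrak a^\ell)$.*

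For $\varphi\in E$ and $u\in\Gamma^*$, the function $T_u\varphi$ agrees on $K$ with an element of $E$. By proposition 5(1) the two also agree on $U$. Hence

$$(T_u\varphi)/h\in F. \tag{8}$$

In particular $f^*F\subseteq F$, by (6).

**Proposition 6** $\hat F=\prod_\omega F_\omega$.

**Proof.** On $\mathbb C[[\zeta]]/\mathfrak a^\ell$, the projection on degree $\omega$ is a polynomial in $f^*$, since different degrees have disjoint spectra. Thus $F_\omega\subseteq F+\mathfrak a^\ell$ for every $\ell$. All but finitely many $F_\omega$ lie in $\mathfrak a^\ell$, so the product is contained in $\hat F$. Conversely, an element of $\hat F$ agrees to any prescribed order with an element of $F$, so its homogeneous parts lie in the $F_\omega$. □

The next proposition supplies a substitute for translation invariance.

**Proposition 7** *There are polynomial vector fields $D_1,\ldots,D_k$ such that $D_i$ equals $\partial/\partial\zeta_i$ at the origin, lowers degrees by exactly $\omega_i$, and maps $F_\omega$ into $F_{\omega-\omega_i}$ for every $\omega$.*

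**Proof.** Fix $\ell\ge 2$ and put $J=\mathbb C[[\zeta]]/\mathfrak a^\ell$. For $\psi$ holomorphic at $x$, let $j_x\psi\in J$ be the class of $\psi(x+\zeta)$. Consider the linear maps of $J$ of the form $\psi\mapsto q\cdot(\psi\circ g)$, where $q$ is a unit and $g$ is an invertible substitution fixing 0. They form a complex algebraic group $\mathcal G$. Its Lie algebra consists of the operators $Y+b$, where $Y$ is a vector field vanishing at 0 and $b$ is a multiplication operator.

Put $W=j_0F$. Choose $\psi_1,\ldots,\psi_r\in F$ whose classes form a basis of $W$. For $x\in Z$ near 0, let $W(x)$ be the span of $j_x\psi_1,\ldots,j_x\psi_r$. This defines a holomorphic map into the Grassmannian of $r$-dimensional subspaces of $J$.

Let $x=f_uz$ be a point of $R$ near 0. By (8), $q\cdot(\psi\circ f_u)\in F$ for all $\psi\in F$, where $q=p_u\cdot(h\circ f_u)/h$ is a unit. By proposition 5(2), some element of $\mathcal G$ therefore maps $j_xF$ into $W$. Since $j_xF$ contains the $r$-dimensional space $W(x)$, we obtain

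$$W(x)\in\mathcal GW,\qquad j_x\psi\in W(x)\quad(\psi\in F). \tag{9}$$

Membership of $W(x)$ in the Zariski closure of $\mathcal GW$ is expressed by holomorphic equations in $x$. By proposition 5(1) it holds for all $x\in Z$ near 0. An orbit of an algebraic group is smooth and open in its closure. Hence $W(x)\in\mathcal GW$ for all $x$ near 0. Likewise, for each fixed $\psi$, the second relation in (9) holds on a neighborhood of 0.

The tangent space of the Grassmannian at $W$ is $\mathrm{Hom}(W,J/W)$. By the second relation, $\partial_iW(0)$ sends $j_0\psi$ to $j_0(\partial_i\psi)+W$ for every $\psi\in F$. By the first, this homomorphism is induced by an element of the Lie algebra of $\mathcal G$. So there are $Y$ and $b$, with $Y(0)=0$, such that

$$(\partial_i+Y+b)F\subseteq F+\mathfrak a^\ell. \tag{10}$$

Now let $\ell$ vary. The solutions $(Y,b)$ of (10), taken modulo $\mathfrak a^\ell$, form a nonempty finite-dimensional affine space. Truncation makes these spaces an inverse system. At each level the images of the higher levels stabilize, so the inverse limit is nonempty. We obtain a formal operator $D=\partial_i+Y+b$ with $DF\subseteq\hat F$. Since $D\mathfrak a^{\ell+1}\subseteq\mathfrak a^\ell$, also $D\hat F\subseteq\hat F$.

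Let $D_i$ be the sum of those terms of $D$ which lower degrees by exactly $\omega_i$. There are finitely many, $\partial_i$ is among them, and none is a multiplication operator. For $\psi\in F_\omega$, proposition 6 gives $D_i\psi=(D\psi)_{\omega-\omega_i}\in F_{\omega-\omega_i}$. □

## 4 From analytic operator models back to OOMs

We now bring in stationarity. For $u\in\Gamma^*$ define a node and a weight by

$$\eta_u=f_c^{n_0}(f_uw_0)\in U,\qquad \rho_u=p_u(w_0)\,\frac{h(f_uw_0)}{h(w_0)}>0 .$$

**Proposition 8**

1. *For every pattern $\Pi$, every $\omega$ and every $\psi\in F_\omega$,*

$$\sum_{u\in\Pi}\rho_u\,\psi(\eta_u)=\psi(\eta_\varepsilon). \tag{11}$$

2. *A polynomial in $\zeta$ which takes the same value at all nodes $\eta_u$ is constant.*

**Proof.** 1. Let $\Lambda(\psi)$ be the left side of (11) minus the right side. Take $\psi=\varphi/h\in F$, and apply (4) to $T_c^{n_0+n}\varphi$. By (6) and (7),

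$$\Lambda(\psi\circ f^n)=0\qquad(n\ge0).$$

Put $s_\omega(n)=\Lambda(\psi_\omega\circ f^n)$. This is an exponential polynomial in $n$, all of whose bases have modulus $e^{-\omega}$.

For any $\Omega$, the function $\psi-\sum_{\omega\le\Omega}\psi_\omega$ vanishes at 0 to order at least $\Omega/\max_i\omega_i$. The points $f^n\eta_u$ tend to 0 exponentially. So there is $\beta\in(0,1)$, independent of $\Omega$, with

$$\sum_{\omega\le\Omega}s_\omega(n)=O(e^{-\beta\Omega n}).$$

An exponential polynomial with this bound has no base of modulus greater than $e^{-\beta\Omega}$, as one sees from the poles of its generating function. Thus $s_\omega=0$ for $\omega<\beta\Omega$. Since $\Omega$ is arbitrary, $\Lambda(\psi_\omega)=s_\omega(0)=0$ for all $\omega$.

2. Let $\theta$ be such a polynomial. By continuity, $\theta\circ f_c^{n_0}$ is constant on $K$, hence on $R$, hence on $(Z,z)$. Since $f$ is locally invertible, $\theta$ is constant. □

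We next show that an infinite-dimensional $F$ would produce an exponential function in $\hat F$. The proof reduces the noncommuting fields $D_i$ to commuting operators, using the familiar fact that a commutator of matrices has trace zero.

**Proposition 9** *If $\bigoplus_\omega F_\omega$ is infinite-dimensional, there is a nonconstant polynomial $\theta$ with $\theta(0)=0$ and $\exp\theta\in\hat F$.*

**Proof.** Only finitely many monomial vector fields lower the degree. Therefore the $D_i$ generate a finite-dimensional graded nilpotent Lie algebra. Their transposes act on

$$\mathcal M=\bigoplus_\omega F_\omega^*$$

and raise degrees. This makes $\mathcal M$ a graded module over an enveloping algebra, which is Noetherian.

The module is generated by evaluation at 0, which we denote by $\delta$. Indeed, if a nonzero $\psi\in F_\omega$ vanishes to exact order $m$ at 0, then

$$(D_{i_1}\cdots D_{i_m}\psi)(0)=(\partial_{i_1}\cdots\partial_{i_m}\psi)(0)\ne0$$

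for suitable indices. So the graded submodule generated by $\delta$ has zero annihilator in each $F_\omega$.

It follows that $\mathcal M$ is Noetherian. Choose a graded submodule which is maximal among those of infinite codimension, and let $\mathcal Q$ be the quotient. Then $\mathcal Q$ is infinite-dimensional, and each of its nonzero graded submodules has finite codimension. Let $A_1,\ldots,A_k$ be the operators induced on $\mathcal Q$ by the transposes of $D_1,\ldots,D_k$.

We claim that the $A_i$ commute. Otherwise they generate a nonabelian nilpotent Lie algebra. The last nonzero term of its lower central series contains a nonzero element $C=[C_1,C_2]$ which is central and homogeneous of positive degree. Then $C\mathcal Q$ is a nonzero graded submodule, so it has finite codimension.

By induction on the degree, $\mathcal Q$ is a finitely generated module over $\mathbb C[t]$, where $t$ acts as $C$. Its rank $r$ is positive, because $\mathcal Q$ is infinite-dimensional. The operators $C_1,C_2$ commute with $C$, so they act on the $r$-dimensional vector space $\mathcal Q\otimes_{\mathbb C[t]}\mathbb C(t)$. Taking traces in $[C_1,C_2]=t\cdot\mathrm{id}$ gives $0=rt$. This contradiction proves the claim.

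Thus $\mathcal Q$ is an infinite-dimensional quotient of the polynomial ring in $k$ variables, with $\delta$ corresponding to 1. By the Nullstellensatz, the defining ideal has a zero $\chi\neq0$ in $\mathbb C^k$. Evaluation at $\chi$ gives a linear functional on $\mathcal M$, that is, an element $\Psi\in\prod_\omega F_\omega=\hat F$. By construction,

$$\Psi(0)=1,\qquad D_i\Psi=\chi_i\Psi .$$

Put $\theta=\log\Psi$. Then $D_i\theta=\chi_i$, so $\theta$ is nonconstant. If $\omega>\max_i\omega_i$, then $D_i\theta_\omega=0$ for all $i$. The $D_i$ form a frame near 0, so $\theta_\omega=0$. Hence $\theta$ is a polynomial. □

**Proposition 10** *$F$ is a finite-dimensional space of polynomials in $\zeta$. It equals $\bigoplus_\omega F_\omega$ and contains the constants.*

**Proof.** Suppose that $\bigoplus F_\omega$ is infinite-dimensional, and take $\theta$ from proposition 9. Define entire functions

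$$\Theta_u(t)=\sum_{\omega>0}\theta_\omega(\eta_u)\,e^{\omega t}.$$

Expanding the exponential gives the absolutely convergent series

$$\exp\Theta_u(t)=\sum_\omega(\exp\theta)_\omega(\eta_u)\,e^{\omega t}.$$

Each $(\exp\theta)_\omega$ lies in $F_\omega$. So (11) yields, for every pattern $\Pi$,

$$\sum_{u\in\Pi}\rho_u\exp\Theta_u=\exp\Theta_\varepsilon. \tag{12}$$

Borel's theorem [15, ch. VII] says that the exponentials of finitely many entire functions with pairwise nonconstant differences are linearly independent. Every $\Theta_u(t)$ tends to 0 as $t\to-\infty$. Hence two of these functions either coincide or have a nonconstant difference.

Collect equal terms in (12). A function different from $\Theta_\varepsilon$ would occur with a positive total weight, contrary to Borel's theorem. So $\Theta_u=\Theta_\varepsilon$ for all $u\in\Pi$. Every word belongs to a pattern, and $t=0$ gives $\theta(\eta_u)=\theta(\eta_\varepsilon)$ for all $u$. This contradicts proposition 8(2).

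Therefore $\hat F=\bigoplus F_\omega$ is a finite-dimensional space of polynomials. For large $\ell$ it meets $\mathfrak a^\ell$ only in 0, which implies $F=\hat F$. Finally, $1/h\in F$ has constant term 1, so $1\in F_0$. □

**Proof of proposition 1, part 1.** If $\mathcal N$ is full, then $M$ is connected and $U$ is open in $M$. So $\dim E=\dim F<\infty$.

Now let $z=w_0$. Let $S$ be the set of $x\in M$ at which $f_c^{n_0}$ has an invertible derivative and $f_c^{n_0}x\in U$. This is a $k$-dimensional analytic submanifold. It contains $K$, by regularity and (7). As $K$ is compact, only finitely many components of $S$ meet it.

Let $S'$ be one of these. Since $R$ is dense in $K$, it contains a point $x=f_uz$. Proposition 5(2), applied to the word $uc^{n_0}$, shows that $f_u$ maps $(U,z)$ onto $(S',x)$. Consider the linear map $E\to F$, $\varphi\mapsto(T_u\varphi)/h$, given by (8). A function in its kernel vanishes on $S'$ near $x$, hence on all of $S'$. Thus $\dim E|_{S'}\le\dim F$.

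Summing over the components shows that $E|_K$ is finite-dimensional. Proposition 4(2) completes the proof. □

## 5 On the size of the equivalent OOM

In this section $\mathcal N$ is full. Then $E=hF$ is a finite-dimensional space of functions on $M$, each determined by its restriction to $K$. It contains an element with germ $h$. This element is an eigenfunction of $T_c$ with eigenvalue $p_c(z)$, so it agrees with $h$ on $K$. We call it $h$ too.

We need some standard representation theory [10, 14, 2]. Let a connected complex algebraic group act irreducibly on a finite-dimensional space $E$. Its image is reductive and has unique closed orbits in $\mathbb P(E)$ and $\mathbb P(E^*)$. Let $V$ be the latter, and let $[h]$ belong to the former. Then $h$ is a highest weight vector for some Borel subgroup. Write its weight on the semisimple part as $\nu=\sum n_i\varpi_i$, in terms of the fundamental weights. The following facts hold.

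- By the Borel–Weil theorem, $E$ is the space of all sections of $\mathcal O_V(1)$.
- The zero divisor of $h$ on $V$ is $\sum_{n_i>0}n_i\Delta_i$, where the $\Delta_i$ are the Schubert divisors. Each $\Delta_i$ is the polar divisor of a nonconstant rational function.
- With $\varpi=\sum_i\varpi_i$, Weyl's formula reads

$$\dim E=\prod_{\alpha>0}\left(1+\frac{\langle\nu,\alpha^\vee\rangle}{\langle\varpi,\alpha^\vee\rangle}\right), \tag{13}$$

  and exactly $\dim V$ of these factors differ from 1.

**Proof of proposition 1, part 2.** Each $T_\gamma$ maps $E$ into itself. It is injective there, because $f_\gamma$ is locally invertible at $z$ and $M$ is connected. Let $H\subseteq GL(E)$ be the Zariski closure of the group generated by the $T_\gamma$ and the scalars. Let $H^\circ$ be its identity component. By (6) and proposition 10, the operator $A=T_c/p_c(z)$ satisfies

$$A^n\varphi\to\varphi(z)\,h\qquad(\varphi\in E). \tag{14}$$

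Some positive power of $A$ lies in $H^\circ$.

Let $\delta_x\in E^*$ be evaluation at $x$, and let $V$ be the Zariski closure of $\{[\delta_x]\mid x\in M\}$. It spans $\mathbb P(E^*)$. By the identity theorem and proposition 10, $V$ is the closure of the image of $\mathbb C^d$ under a polynomial map. So it is irreducible and $\dim V\le d$.

The transpose of $T_u$ sends $\delta_x$ to $p_u(x)\delta_{f_ux}$. Hence $V$ is $H$-invariant. By fullness the $H$-orbit of $[\delta_z]$ is dense in $V$. Since $V$ is irreducible, so is the $H^\circ$-orbit.

*The $H$-orbit of $h$ spans $E$.* Let $E'$ be its span. The averages $\frac1n\sum_{j<n}L^jh$ are bounded on $K$, so they have a limit point $h'\in E'$. It satisfies $Lh'=h'$, and $h'\ge\min_Kh>0$ on $K$. The set where $h'$ attains its maximum on $K$ is closed. It is invariant under each $f_a$, since the $p_a$ are positive, and under the gap map, since $T_\diamond=L$. So it contains $z$. The same holds for the minimum. Thus $h'$ is a positive constant, and $E'$ contains every $T_v1$.

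*$H^\circ$ acts irreducibly.* A proper $H^\circ$-invariant subspace of $E^*$ cannot contain $\delta_z$. By (14) it therefore annihilates $h$. The sum of all such subspaces is $H$-invariant, because $H^\circ$ is normal. So it annihilates the orbit of $h$, and is zero.

*$V$ is the closed orbit.* The closed $H^\circ$-orbit in $\mathbb P(E^*)$ spans that space, so it contains a functional which is nonzero on $h$. By (14) it contains $[\delta_z]$, and hence equals $V$. In the same way, the closed orbit in $\mathbb P(E)$ contains $[h]$. The facts above now apply. They identify $F=E/h$ with the space of rational functions on $V$ whose poles are bounded by $\sum n_i\Delta_i$.

*Every $n_i$ is at most 1.* Suppose that $\Delta=\sum_{n_i\ge2}\Delta_i$ is nonzero. Both $V$ and $h$ are invariant under complex conjugation, and hence so is $\Delta$. Thus there is a nonconstant function $\psi\in F$, real on $U$, whose poles are bounded by $\Delta$. The function $(\psi-\psi(\eta_\varepsilon))^2$ has poles bounded by $2\Delta$, so it also lies in $F$. Now (11) gives

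$$\sum_{u\in\Pi}\rho_u\,\big(\psi(\eta_u)-\psi(\eta_\varepsilon)\big)^2=0$$

for every pattern. This contradicts proposition 8(2).

Consequently each factor in (13) is at most 2, and $\dim(X_t)=\dim E\le2^{\dim V}\le2^d$.

*Sharpness.* For $d=0$ take a fair coin. For $d\ge1$ interleave $d$ independent copies of (1). That is, take $M=(-1,1)^d$, $w_0=0$, and

$$p_a(x)=\frac{2+ax_1}{4},\qquad f_\gamma(x)=(x_2,\ldots,x_d,g_\gamma(x_1)).$$

The functions which are affine in each variable form a $2^d$-dimensional space. It is invariant under the $T_\gamma$, is spanned by the $p_v$ with $|v|=d$, and has $L=T_\diamond$ on it. So it is $E$, and $f_\diamond$ is a gap map. Since $f_\diamond$ fixes $w_0$, the process is stationary.

The model is regular, and stable with $c=\diamond$. It is full, because $R$ contains $\{2^{-j}\mid j\ge2\}^d$. Hence $\dim(X_t)=2^d$. □

## 6 Where nonlinear models do more

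Each of the following examples generates a process of infinite dimension.

**Without recurrence, or without stationarity.** On $I=(-1,2)$ consider the contractions

$$g_0(x)=\frac x2+\frac{x(1-x)}{10},\qquad g_1(x)=\frac{1+x}2-\frac{x(1-x)}{10}.$$

They are increasing and map $[0,1]$ onto its two halves. Take $M=I^2$, $w_0=(0,1)$, and

$$f_a(x,y)=(g_ax,g_ay),\qquad p_a(x,y)=\frac{g_ay-g_ax}{y-x}.$$

The $p_a$ are positive polynomials on $M$ with sum 1. The model is regular and stable.

By telescoping, $P[v]=g_v(1)-g_v(0)$. Splitting $[0,1]$ at $1/2$ shows that $P[0v]+P[1v]=P[v]$, so the process is stationary. The set $K$ contains the diagonal of $[0,1]^2$, on which $p_v=g_v'$ is a polynomial of ordinary degree $2^{|v|}-1$. Thus the dimension is infinite. The model is not recurrent, since $R$ lies on the diagonal and $w_0$ does not.

If we restrict the model to the diagonal and start at 0, it is regular, stable and full, and still has infinite dimension. By proposition 1, it is now stationarity that fails.

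**Without regularity.** Let $\Sigma=\{\pm1\}\times\{-1,0,1\}$, $M=(-1,1)$, $w_0=0$ and $f_\diamond\equiv0$. For $s,b\in\{\pm1\}$ put

$$p_{(s,0)}=\tfrac14,\quad f_{(s,0)}(x)=sx^3,\qquad p_{(s,b)}(x)=\tfrac18(1+bx),\quad f_{(s,b)}(x)=s/2 .$$

The functions of the form "constant plus odd" are invariant under all $T_a$, and they satisfy $L\varphi\equiv\varphi(0)$. So $f_\diamond$ is a gap map and the process is stationary. The model is stable with $z=w_0$. But $K$ is infinite, and $E$ contains every $x^{3^n}$.

**With smooth functions in place of analytic ones.** Assign to the seven letters of $\Gamma$ in the last example the digits $n(\gamma)=0,2,\ldots,12$, with $n(\diamond)=0$. On $\mathbb R$ put $\tilde f_\gamma(y)=(y+n(\gamma))/14$, and start at 0. The closure $\tilde K$ of the reachable set is a Cantor set. The base 14 digits of $y\in\tilde K$ record a history $\gamma_1,\gamma_2,\ldots$, most recent letter first. Put

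$$\xi(y)=\lim_{j\to\infty} f_{\gamma_1}\circ\cdots\circ f_{\gamma_j}(0).$$

If $y$ and $y'$ first differ in digit $j+1$, then $|y-y'|\ge14^{-j-1}$ and $|\xi(y)-\xi(y')|\le2\cdot2^{-3^j}$. By Whitney's extension theorem [23], $\xi$ extends to a $C^\infty$ function, which we may take to have values in $(-1,1)$. With output probabilities $p_a\circ\xi$, we obtain a regular, stable $C^\infty$ model of the same process, with $z=w_0$.

**Without stability.** Pólya's urn has state $(x_0,x_1)\in(0,\infty)^2$ and $w_0=(1,1)$. It emits $a$ with probability $x_a/(x_0+x_1)$ and then adds 1 to $x_a$. The model is regular and stationary. The identity is a gap map, which fixes $w_0$ but does not contract. Since $P[1^n]=1/(n+1)$, the matrix $(P[uv])$ contains the Hilbert matrix and has infinite rank.

**With a countable alphabet.** Exhaust the open ball of radius $1/10$ in $\mathbb R^3$, up to a null set, by disjoint closed balls contained in it. Let $C$ be the set of their centers and $m(b)$ their relative volumes. Then

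$$\sum_{b\in C}m(b)\varphi(b)=\varphi(0) \tag{15}$$

for every $\varphi$ harmonic near the closed ball of radius $1/10$.

Let $M$ be the open unit ball, $\Sigma=C\times C$, $w_0=0$ and $f_\diamond(x)=x/2$. With $N_b(x)=1-2\langle b,x\rangle+|b|^2|x|^2$, put

$$p_{(a,b)}(x)=\frac{m(a)m(b)}{\sqrt{N_b(x)}},\qquad f_{(a,b)}(x)=a+\frac{x-|x|^2b}{2N_b(x)} .$$

These maps are conformal and send $M$ into the ball of radius $2/3$.

If $\varphi$ is harmonic, then $N_b(x)^{-1/2}\varphi(f_{(a,b)}x)$ arises from $\varphi(a+\cdot/2)$ by a Kelvin transform, a translation by $b$, and another Kelvin transform. It is therefore harmonic in each of $x$, $a$ and $b$. Applying (15) twice gives $L\varphi=\varphi\circ f_\diamond$. So the probabilities sum to 1, $f_\diamond$ is a gap map, and the process is stationary. The model is regular and stable, with $z=w_0$.

The set $K$ contains the closure of $C$, hence the sphere of radius $1/10$. A harmonic function on $M$ is thus determined by its values on $K$. The functions $N_b^{-1/2}$, $b\neq0$, are linearly independent, because their continuations have distinct poles. So the dimension is infinite.

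## 7 Discussion

Jaeger [11] gave two readings of a conditioned continuation. It is the information which an observer has after a finite past, and it approximates the state which the system has after an infinite past. For regular, stable analytic models of finite-valued stationary processes, proposition 1 shows that an infinite-dimensional CCR requires these two kinds of states to be kept apart:

1. The observer's initial state cannot be the point to which the model contracts. In particular, there can be no regular gap map which contracts to that state.
2. On a connected manifold, the long-run states must lie locally on a submanifold of lower dimension. At least one further coordinate is needed to describe finite pasts.

The first example of section 6 displays this clearly. An infinite past determines a point, while a finite past determines an interval.

The results concern exact equivalence, and stationarity from a single initial state. They say nothing against nonlinear models as approximations, or against generating a stationary process from a random initial state. Even where they apply, a nonlinear model can be exponentially smaller than every equivalent OOM.

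Three questions remain open here. Can the regular, stable models of stationary processes which are not recurrent be classified? For bounded regular models with a gap map, can stability be replaced by ergodicity of the process? And is a model which is nearly stationary close to an OOM whose dimension is controlled by $d$?
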